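# State Augmented Constrained Reinforcement Learning: Feasibility and Near-Optimality from One Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvo-Fullana, Paternain, Chamon and Ribeiro showed that executing Lagrangian maximizing policies while updating the multipliers produces trajectories that are almost surely feasible and near-optimal in expectation. We prove this theorem by using one elementary inequality twice, first in expectation and then along each sample path. The proof needs no strong duality, tightness, martingales or subsequence argument, and it replaces strict feasibility by feasibility. The optimality gap is the original one, with the bound on the constraint rewards taken in the Euclidean norm, as in the original proof. An example shows that this constant is sharp and that a coordinatewise bound cannot take its place.

## I. Introduction

An agent with several long-run requirements may have to attend to them in turns. The state augmented algorithm of [1] arranges this by keeping one multiplier per requirement. The agent follows a policy that is optimal for the current multipliers, and it raises those whose requirements are being neglected. The main theorem of [1] says that the resulting trajectory is feasible and nearly optimal, even when none of the policies used along the way is feasible.

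Most of the work in that theorem goes into almost sure feasibility. The proof in [1] introduces an optimal multiplier, bounds a sublevel set of the dual function, and uses a stopped supermartingale to argue that the laws of the multipliers are tight. Feasibility is then obtained by contradiction. Two observations make all of this unnecessary.

**(O1)** Feasibility only requires the multipliers to grow sublinearly.

**(O2)** The inequality that bounds the multipliers in mean square also bounds them on almost every path, once the mean square bound is fed back into it.

Observation (O1) is standard in queueing theory. Observation (O2) is what shortens the proof. Our contributions are the following.

**(C1)** We give a short, self-contained proof of the main theorem of [1], without strict feasibility (Theorem 1 and Appendix I).

**(C2)** We show that the constant in the optimality gap is sharp (Section III-A), and that the same proof covers biased rollouts (Appendix II).

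### A. Related Work

Guarantees of this kind for stochastic dual descent appear in [2], and versions for state augmented policies appear in [3], [4], [5]. The feasibility argument in [4] follows the tightness route of [1], and [5] quotes the result from earlier work.

The closest work is Neely's drift-plus-penalty analysis [6], [7], in which multipliers are called virtual queues. The simplest earlier route to the theorem that we know is to translate it into that framework. The drift computation gives the bounds in expectation, and the rate stability theorem [7, Theorem 3(b)] gives sublinear growth with probability one. That theorem has a separate proof [7, Appendix E] which, as we recall it, establishes convergence along a sparse sequence of times and then controls the gaps between them.

Our computation in expectation is the drift-plus-penalty computation, and its starting inequality also appears in [1, Lemma 1]. We claim no novelty for either. The simplification over the queueing route is that the rate stability theorem is replaced by two lines, (10) and (11), which reuse the inequality already at hand. The tool in those lines is a weighted series with finite expectation. It is borrowed from classical strong laws of large numbers, in particular from the use of Kronecker's lemma and from the summability criteria of [8], [9].

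## II. Constrained Reinforcement Learning

Consider a Markov decision process (MDP) with states $s_t$, actions $a_t$ and rewards $r_0,\dots,r_m$. As in [1], each policy $\pi$ is assumed to have finite long-run values

$$
V_i(\pi)=\lim_{T\to\infty}\frac1T\,\mathbb E_\pi\Big[\sum_{t=0}^{T-1}r_i(s_t,a_t)\Big],\qquad i=0,\dots,m. \tag{1}
$$

Write $r=(r_1,\dots,r_m)$ and $V=(V_1,\dots,V_m)$. Vector inequalities are coordinatewise and $\|\cdot\|$ is the Euclidean norm. Given requirements $c\in\mathbb R^m$, a policy is *feasible* if $V(\pi)\ge c$, and the optimal value is

$$
P^\star=\sup\{V_0(\pi):V(\pi)\ge c\}. \tag{P-CRL}
$$

For $\lambda\in\mathbb R^m_+$, the Lagrangian is

$$
\mathcal L(\pi,\lambda)=V_0(\pi)+\lambda^\top\big(V(\pi)-c\big). \tag{2}
$$

Fix a step size $\eta>0$, an epoch length $T_0$ and an initial multiplier $\lambda_0\in\mathbb R^m_+$. During epoch $k$ the agent executes any policy $\pi_k$ that maximizes $\mathcal L(\cdot,\lambda_k)$. It collects the averages

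$$
f_k=\frac1{T_0}\sum_{t=kT_0}^{(k+1)T_0-1}r_0(s_t,a_t),\qquad
g_k=\frac1{T_0}\sum_{t=kT_0}^{(k+1)T_0-1}\big(r(s_t,a_t)-c\big), \tag{3}
$$

and then sets

$$
\lambda_{k+1}=[\lambda_k-\eta g_k]_+ . \tag{4}
$$

**Theorem 1** (cf. [1, Theorem 1]). *Suppose the following hold.*

**(A1)** *Some policy is feasible.*

**(A2)** *$|r_i(s,a)-c_i|\le B$ for all $s$, $a$ and $i=1,\dots,m$.*

**(A3)** *The epoch averages are unbiased: $\mathbb E[f_k\mid\lambda_k]=V_0(\pi_k)$ and $\mathbb E[g_k\mid\lambda_k]=V(\pi_k)-c$.*

*Let $G=\sup_{s,a}\|r(s,a)-c\|$, so that $G\le\sqrt m\,B$. Then, almost surely,*

$$
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}r_i(s_t,a_t)\ge c_i,\qquad i=1,\dots,m. \tag{5}
$$

*Moreover, for every $K\ge1$ and $T=KT_0$,*

$$
\mathbb E\Big[\frac1T\sum_{t=0}^{T-1}r_0(s_t,a_t)\Big]\ge P^\star-\frac{\eta G^2}{2}-\frac{\|\lambda_0\|^2}{2\eta K}. \tag{6}
$$

*In particular, the limit of the left side as $T\to\infty$ is at least $P^\star-\eta G^2/2$ whenever it exists.*

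The proof is in Appendix I.

The hypotheses ask no more than [1] does. Assumption (A1) weakens strict feasibility. Assumption (A3) covers the objective as well as the constraints, which is how it is used in [1, Proposition 3].

The existence of the limit is assumed in the proof of that proposition. If $r_0$ is bounded, an unfinished epoch changes the average by $O(1/T)$, so (6) bounds the limit inferior over all $T$ without this assumption.

Finally, the gap is printed in [1] as $\eta B^2/2$, and the proof there uses $\|g_k\|\le B$. When $B$ bounds the Euclidean norm of $r-c$, and in particular when $m=1$, we have $G\le B$ and Theorem 1 gives the printed bound. When $B$ only bounds the coordinates, the gap is $\eta mB^2/2$. The next section shows that the factor $m$ cannot be removed.

## III. Discussions and Implications

Nothing in this section is needed for the proof. The two examples show that our readings of the constant and of (A3) are forced.

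### A. The Constant in the Optimality Gap

**Example 1** (*Repeated Constraints*). Take one state, actions $a\in\{-1,0,1\}$, $T_0=1$ and $\lambda_0=0$. Let $r_i(a)=a$ and $c_i=0$ for $i=1,\dots,m$, so that $B=1$ and $G^2=m$. For $0<\delta<\eta m/2$, set

$$
r_0(-1)=\delta,\qquad r_0(0)=0,\qquad r_0(1)=\delta-\eta m .
$$

Action $1$ is strictly feasible, and action $0$ shows that $P^\star\ge0$. Assumption (A3) holds because there is only one state.

At $\lambda=0$ the unique Lagrangian maximizer is action $-1$, which moves the multiplier to $(\eta,\dots,\eta)$. There the actions $-1,0,1$ have Lagrangian values $\delta-\eta m$, $0$ and $\delta$. The agent therefore plays $1$, and the multiplier returns to $0$. The average objective over this cycle is

$$
\delta-\frac{\eta m}{2}\le P^\star-\frac{\eta G^2}{2}+\delta .
$$

Since $\delta$ can be arbitrarily small, the constant in Theorem 1 is sharp for every $m$. For $m\ge2$ and $\delta<\eta(m-1)/2$, the gap exceeds $\eta B^2/2$.

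### B. Unbiasedness of the Objective

**Example 2** (*Switching Costs*). Let states and actions lie in $\{-1,1\}$, with $s_{t+1}=a_t$ and $s_0$ uniform. Take $m=T_0=1$, $c_1=\lambda_0=0$ and $H>\eta/2$, and set

$$
r_1(s,a)=a,\qquad r_0(s,a)=-\eta a/2-H\,\mathbb I(a\ne s).
$$

The policy $a=s$ is feasible and has value $0$, so $P^\star\ge0$. The constant policy $-1$ maximizes the Lagrangian at $\lambda=0$, and the strictly feasible constant policy $1$ maximizes it at $\lambda=\eta$. With these choices the agent switches at every step. The averages $g_k$ are unbiased, yet the long-run objective is $-H<P^\star-\eta G^2/2$. Hence the condition on $f_k$ in (A3) cannot be dropped.

## IV. Conclusions

Both guarantees of the state augmented algorithm follow from squaring and summing the multiplier update. In expectation, the resulting inequality gives near-optimality and a mean square bound on the multipliers. Along sample paths, it turns that bound into almost sure feasibility. The only fact needed from optimization is weak duality.

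## Appendix I. Proof of Theorem 1

Since $\|[x]_+\|\le\|x\|$ and $\|g_k\|\le G$, the update (4) gives $\|\lambda_{k+1}\|^2\le\|\lambda_k\|^2-2\eta\lambda_k^\top g_k+\eta^2G^2$. Summing over $k$, we have on every sample path

$$
\|\lambda_K\|^2\le\|\lambda_0\|^2+K\eta^2G^2-2\eta\sum_{k=0}^{K-1}\lambda_k^\top g_k. \tag{7}
$$

Every feasible $\pi$ satisfies $\mathcal L(\pi_k,\lambda_k)\ge\mathcal L(\pi,\lambda_k)\ge V_0(\pi)$, so $\mathcal L(\pi_k,\lambda_k)\ge P^\star$. Each $\lambda_k$ is a bounded random vector, so conditioning on it and using (A3) gives

$$
\mathbb E\big[f_k+\lambda_k^\top g_k\big]=\mathbb E\big[\mathcal L(\pi_k,\lambda_k)\big]\ge P^\star. \tag{8}
$$

Taking expectations in (7) therefore yields

$$
\mathbb E\|\lambda_K\|^2\le\|\lambda_0\|^2+2\eta\sum_{k=0}^{K-1}\Big(\mathbb E f_k-P^\star+\frac{\eta G^2}{2}\Big). \tag{9}
$$

### A. Feasibility Guarantees

Every policy satisfies $V_0(\pi)\le\mathcal L(\pi,\lambda_0)+G\|\lambda_0\|\le\mathcal L(\pi_0,\lambda_0)+G\|\lambda_0\|$. Thus $\mathbb Ef_k=\mathbb EV_0(\pi_k)$ is bounded above uniformly in $k$. By (9), $\mathbb E\|\lambda_k\|^2=O(k)$, and hence $\mathbb E\|\lambda_k\|=O(\sqrt k)$. Since $\sum_{k\ge1}k^{-5/4}<\infty$, the nonnegative series

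$$
W=\sum_{k=0}^\infty\frac{\|\lambda_k\|}{(k+1)^{7/4}} \tag{10}
$$

has finite expectation, so it is almost surely finite. Now return to (7). Because $|\lambda_k^\top g_k|\le G\|\lambda_k\|$ and $\sum_{k<K}\|\lambda_k\|\le K^{7/4}W$, we obtain

$$
\|\lambda_K\|^2\le\|\lambda_0\|^2+K\eta^2G^2+2\eta GWK^{7/4}=o(K^2)\quad\text{a.s.} \tag{11}
$$

Finally, (4) gives $\eta g_k\ge\lambda_k-\lambda_{k+1}$, and so $\eta\sum_{k<K}g_k\ge-\lambda_K$. A horizon $T\ge T_0$ consists of $K=\lfloor T/T_0\rfloor$ full epochs and fewer than $T_0$ further steps. Since $T\ge KT_0$,

$$
\frac1T\sum_{t=0}^{T-1}\big(r_i(s_t,a_t)-c_i\big)\ge-\frac{\|\lambda_K\|}{\eta K}-\frac BK .
$$

By (11), the right side tends to zero almost surely. This proves (5).

### B. Optimality Guarantees

The left side of (9) is nonnegative. Dividing by $2\eta K$ and rearranging gives (6). ∎

## Appendix II. Results for Biased Rollouts

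Theorem 3 of [1] allows biased epoch averages, at the price of a growth condition on the dual function [1, Assumption 2]. For bounded rewards that condition is unnecessary.

**Theorem 2.** *Let (A1) and (A2) hold and let $r_0$ be bounded. In place of (A3), suppose that for some $\beta\ge0$ and all $k$,*

$$
\mathbb E\big[f_k+\lambda_k^\top g_k\big]\ge\mathbb E\big[\mathcal L(\pi_k,\lambda_k)\big]-\beta. \tag{12}
$$

*Then (5) holds almost surely, and (6) holds with $P^\star-\beta$ in place of $P^\star$.*

Condition (12) follows by taking expectations in the second bias bound of [1, Assumption 1].

*Proof.* Appendix I uses (A3) only to obtain (8) and to bound $\mathbb Ef_k$ from above. Condition (12) gives the lower bound in (8) with $P^\star-\beta$ in place of $P^\star$, and $\mathbb Ef_k\le\sup r_0$. The remaining steps are unchanged. ∎
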